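# How many derivatives can a product of estimators gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent $n$-samples with densities $f$ and $g$ are observed, and the target is the function $fg$. We determine the best rate exponent available to an estimator $A\times B$, where $A$ is an arbitrary function of the first sample and $B$ an arbitrary function of the second. Let $f$ have Hölder regularity $\alpha\ge1$, let $g$ be bounded, and let $fg$ have regularity $s$. In $\mathbb L^r$ loss, some such product attains the minimax rate if and only if $s<\alpha+2+1/r$. Beyond this value, the exponent stops improving. In $\mathbb L^2$, the best product therefore gains exactly $5/2$ derivatives over the smoother factor. The obstruction comes from the near-zeros of $fg$ and disappears when $fg$ is bounded below. We also prove that no product of estimators is adaptive.

**Keywords.** Bias-variance trade-off. Density estimation. Minimax rates. Product of densities. Saturation. Thresholding.

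**AMS Classification.** 62G07, 62C20.

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$ be independent i.i.d. samples with densities $f$ and $g$ on $\mathbb R$. Comte and Duval (2022) ask whether $fg$ should be estimated by a product of estimators. They observe that $fg$ can be smoother than a factor, and that the usual risk bound for a product of two minimax estimators ignores this extra smoothness. They therefore plug an overfitted estimator of $f$ into an estimator based on $\mathbf Y$, and obtain adaptively the rate associated with the regularity of $fg$.

Their argument against products concerns an upper bound for one choice of the factors. It leaves open what the *best* product can do. We call *product estimator* any statistic
$$T(x)=A(x;\mathbf X)\,B(x;\mathbf Y),$$
with $A$ and $B$ real-valued and measurable, and we look for the minimax rate within this class.

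There is a reason to expect good products to exist. Since $\log(fg)=\log f+\log g$, we can apply the same smoother to $\log f$ and to $\log g$, and the two biases cancel whenever $\log(fg)$ is smooth. Two oversmoothed estimators may thus have an accurate product.

The difficulty is that $\log(fg)$ is not smooth where $fg$ nearly vanishes. Up to normalization, consider near the origin
$$f(x)=1+h^\alpha\frac{h^2}{x^2+h^2},\qquad g_1(x)=\frac1{f(x)},\qquad g_2(x)=x^2+h^2 .$$
The function $f$ has regularity $\alpha$ uniformly in $h$, and both $fg_1$ and $fg_2$ are polynomials. The statistic $A$ does not know which of $g_1,g_2$ generated the other sample. If it follows the bump of $f$, it has a standard deviation of order $(nh)^{-1/2}$, which is paid in full under $g_1$. If it smooths the bump out, then under $g_2$ it causes an error $h^{\alpha+2}$ on an interval of length $h$.

We show that this conflict determines the exponent. Put
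$$\gamma=\alpha+2+1/r .$$
If $fg$ has regularity $s$, the best $\mathbb L^r$ risk of a product estimator has order
$$n^{-s/(2s+1)}\quad\text{if }s<\gamma,\qquad\qquad n^{-\gamma/(2\gamma+1)}\ \text{ up to logarithms}\quad\text{if }s\ge\gamma .$$
The first rate is minimax among all estimators. When $g$ is only assumed bounded, a logarithmic loss at $s=\gamma$ is unavoidable.

Products of kernel estimators are used to merge parallel Monte Carlo runs, see Neiswanger *et al.* (2014). For nonnegative kernels, Miroshnikov and Savelev (2016) show that the bandwidths which are best for the factors are not best for the product. We know of no earlier lower bound for arbitrary product estimators, nor of a product whose rate exploits the extra regularity of $fg$.

Several of our tools have precedents. Terrell and Scott (1980) combine density estimators linearly on the logarithmic scale, and soft thresholding across scales is due to Donoho and Johnstone (1994). Our use of nonnegativity to control derivatives goes back to Glaeser (1963). One step of our lower bound is a bias-variance inequality in the spirit of Low (1995) and Derumigny and Schmidt-Hieber (2023).

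Section 2 defines our product estimator and bounds its risk. Section 3 gives the lower bounds and the resulting characterization. Section 4 lists what remains open. The proofs for sections 2 and 3 are in sections 5 and 6.

## 2 An optimal product of estimators

### 2.1 Framework

For $a>0$, let $|u|_a$ be the Hölder norm on $\mathbb R$: the maximum of the $\|u^{(i)}\|_\infty$, $0\le i<a$, and of the Hölder constant of order $a-\lceil a\rceil+1$ of $u^{(\lceil a\rceil-1)}$. Set $|u|_0=\|u\|_\infty$. Let $\mathcal F_s$ be the set of pairs of densities supported in $[-2,3]$ such that
$$|f|_\alpha\le M,\qquad |g|_\beta\le M,\qquad |fg|_s\le M .$$
We estimate $fg$ on $I=[0,1]$. Fix $1\le r<\infty$, write $\|\cdot\|_r$ for the norm of $\mathbb L^r(I)$, and set
$$\mathcal R_s(T)=\sup_{(f,g)\in\mathcal F_s}\big(\mathbb E\|T-fg\|_r^r\big)^{1/r}.$$
The following assumptions hold throughout.

**[A1]** $0\le\beta\le\alpha\le s$, $\ s>1$ and $\alpha+\beta\ge1$.

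**[A2]** $M\ge M_0$, where $M_0=M_0(\alpha,\beta,s)\ge1$ is fixed in section 6.

Assumption [A1] covers a merely bounded $g$ when $\alpha\ge1$, as well as $\alpha=\beta\ge1/2$. It implies $\alpha\ge1/2$. Assumption [A2] makes the class large enough for the lower bounds. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha,\beta,s,r,M$.

Our benchmark is the unrestricted rate, which for $r=2$ is due to Comte and Duval (2022).

**Proposition 2.1.** *The infimum of $\mathcal R_s(T)$ over all estimators $T$ has order $n^{-s/(2s+1)}$.*

### 2.2 Estimator and risk bound

Put $b=n^{-1/2}$. Cut $\mathbb R$ into bins of length $b$ and let $\mathsf B(x)$ be the bin containing $x$. We start from the overfitted, shifted histogram
$$\widetilde f(x)=b+\frac1{nb}\#\{i:X_i\in \mathsf B(x)\}.$$

**[A3]** The kernel $K$ is bounded and supported in $[-1,1]$. It satisfies $\int K=1$ and $\int y^iK(y)dy=0$ for $1\le i\le N$, where $N\ge\alpha$.

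Write $\Gamma=1\vee\|K\|_\infty$ and $K_\ell=K(\cdot/\ell)/\ell$. For $h\in[b,1]$, let $\ell_j=h2^{-j}$ and define $J$ by $b\le\ell_J<2b$. Set
$$S_ju=K_{\ell_j}\star u\quad(0\le j<J),\qquad S_Ju=u,\qquad \Delta_j=S_{j+1}-S_j .$$
Let $[u]_\lambda=\max(-\lambda,\min(u,\lambda))$ and $a_j=2^j(j+1)^3$. We define
$$\widehat f=\widetilde f\,\exp\Big(-\sum_{j=0}^{J-1}\big[\Delta_j\log\widetilde f\,\big]_{\lambda_j}\Big),\qquad \lambda_j=\min\Big\{\Gamma h^\alpha a_j,\ \frac1{\log^2n}\Big\}.\tag{1}$$
The same formulas applied to $\mathbf Y$, **with the same thresholds**, define $\widetilde g$ and $\widehat g$.

Without clipping, (1) would be the local geometric mean $\exp(S_0\log\widetilde f)$. With clipping, the details of $\log\widetilde f$ at scales finer than $h$ are soft-thresholded. Where $\log(fg)$ is smooth, the details of $\log f$ and $\log g$ are nearly opposite. They still cancel after thresholding, because the thresholding map is odd.

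Since $\sum_j\lambda_j\le1/\log n$, the ratios $\widehat f/\widetilde f$ and $\widehat g/\widetilde g$ tend to one uniformly. Hence $\widehat f$ and $\widehat g$ are consistent estimators of $f$ and $g$.

**Proposition 2.2.** *Assume [A3]. Let $\mu=\min(s,2+1/r)$ and $R_0=\max(11,5M)$. For $n\ge3$, $h\ge n^{-1/(2\alpha+1)}$ and any $R$ with $R_0\le R\le1/h$,*
$$\mathcal R_s(\widehat f\,\widehat g)\le C\Gamma^2\Big\{h^s+\frac1{\sqrt{nh}}+h^\alpha(Rh)^\mu\log n+\Big(\frac4R\Big)^N+\frac{\log^3n}{\sqrt n}\Big\}.\tag{2}$$
*The constant $C$ does not depend on $K$ or $N$. The third term can be dropped for pairs such that $fg\ge MRh$ on $I$.*

The first two terms are the bias and the standard deviation of a direct estimation problem with regularity $s$. The third is the cost of the near-zeros of $fg$. The number $R$ enters only the analysis, and the last two terms can be made negligible.

### 2.3 Rates on Hölder classes

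**Theorem 2.1.** *For suitable $h$ and $K$, and $n$ large enough, the following hold.*

1. *If $s<\gamma$, then $\mathcal R_s(\widehat f\,\widehat g)\le Cn^{-s/(2s+1)}$.*
2. *If $s\ge\gamma$, then $\mathcal R_s(\widehat f\,\widehat g)\le Cn^{-\gamma/(2\gamma+1)}\log^5n$.*
3. *For every $s$ and every $a>0$, the maximal risk over the pairs of $\mathcal F_s$ with $fg\ge a$ on $I$ is at most $C(a)\,n^{-s/(2s+1)}$.*

For instance, let $f$ be Lipschitz, $g$ bounded and $fg$ of regularity $3$. Then a product of estimators has mean integrated squared error $O(n^{-6/7})$, whereas the minimax rate for a Lipschitz density is $n^{-2/3}$.

## 3 Lower bounds for product estimators

### 3.1 A trade-off inequality

Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, equal to $1$ on $I$ and supported in $[-1,2]$. Let $c_0=1/120$ and $p_0=c_0^2\varphi^2$. Denote by $\mathcal V(T)$ the maximal risk of $T$ over the pairs of $\mathcal F_s$ with $fg=p_0$. This set of pairs does not depend on $s$, and $\mathcal V(T)\le\mathcal R_s(T)$. As the target is fixed on this set, $\mathcal V(T)$ plays the role of a standard deviation. Set
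$$\Lambda(h)=\lfloor\log(1/h)/13\rfloor\ \text{ if }\beta=0,\qquad\Lambda(h)=1\ \text{ if }\beta>0 .$$

**Theorem 3.1.** *There exist $c,h_0>0$ with the following property. For all $n\ge1$ and $0<h\le h_0$, every product estimator $T=AB$ with $\mathcal V(T)\le c(nh)^{-1/2}$ satisfies*
$$\mathcal R_s(T)\ge c\,\big(h^s+\Lambda(h)\,h^\gamma\big)\tag{3}$$
*and*
$$\mathcal V(T)+\sup_{\mathcal F_s}\big(\mathbb E\|A-f\|_r^r\big)^{1/r}\ge c\,h^\alpha .\tag{4}$$

No sign, moment or consistency condition is imposed on $A$ and $B$.

### 3.2 Consequences

**Corollary 3.1.** *Let $\mathcal P_n(s)$ be the infimum of $\mathcal R_s$ over product estimators. If $s<\gamma$, then $\mathcal P_n(s)\asymp n^{-s/(2s+1)}$. If $s\ge\gamma$, then for $n$ large,*
$$c\,n^{-\frac\gamma{2\gamma+1}}(\log n)^{\frac{\mathbf 1_{\beta=0}}{2\gamma+1}}\le\mathcal P_n(s)\le C\,n^{-\frac\gamma{2\gamma+1}}\log^5n .$$
*In particular, for $\beta=0$, a product estimator can attain the minimax rate if and only if $s<\alpha+2+1/r$.*

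The exponent does not depend on $\beta$. Saturation occurs at the same point when $g$ is as smooth as $f$.

**Corollary 3.2.** *Let $T=AB$ be a sequence of product estimators.*

1. *If $\sup_{\mathcal F_s}(\mathbb E\|A-f\|_r^r)^{1/r}=O(n^{-\alpha/(2\alpha+1)})$, then $\mathcal R_s(T)\gtrsim n^{-\alpha/(2\alpha+1)}$, however large $s$ is.*
2. *Let $s<s'$ both satisfy [A1]–[A2]. If $\mathcal R_{s'}(T)=O(n^{-s'/(2s'+1)})$, then $\mathcal R_s(T)\gtrsim n^{-s/(2s'+1)}$.*

The first point turns the warning of Comte and Duval into a lower bound: once $A$ is rate-optimal for $f$, no choice of $B$ can exploit the extra regularity of $fg$. The second shows that no product is rate-optimal for two values of $s$, and that the loss is polynomial. Their adaptive results therefore cannot be reproduced by products.

## 4 Concluding remarks

When the regularities are known and $s<\alpha+2+1/r$, nothing is lost in rate by multiplying two estimators, provided that they are smoothed in a coordinated way. For larger $s$, or for adaptation, a product is not enough.

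Some points are not settled here. We do not identify the power of the logarithm for $s\ge\gamma$. In particular, for $\beta>0$ we do not know whether a product is rate-optimal at the single value $s=\gamma$. The condition $\alpha+\beta\ge1$ leaves out the case where $1/2\le\alpha<1$ and $g$ is merely bounded. The proof of Theorem 3.1 applies there, but that of Proposition 2.2 does not.

Two extensions seem to require new ideas. In higher dimension, the zero sets of $fg$ have a richer geometry. With three factors, oddness of the thresholding map no longer produces the cancellation.

## 5 Proofs of section 2

### 5.1 Preliminary tools

Write $\|\cdot\|_{(t)}$ for the norm of $\mathbb L^t(\mathbb P)$. We only use $t\le4r$. Integrating the Bernstein inequality shows that if $|\phi|\le\mathfrak b$ and $\mathbb E\phi^2(X_1)\le\mathfrak v$, then
$$\Big\|\frac1n\sum_{i=1}^n\phi(X_i)-\mathbb E\phi(X_1)\Big\|_{(t)}\le C\Big(\sqrt{\mathfrak v/n}+\mathfrak b/n\Big).\tag{5}$$

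Set $q=fg+b$, $F=\mathbb E\widetilde f$ and $G=\mathbb E\widetilde g$. These three functions take values in $[b,M+1]$. On a bin, the average of $fg$ differs from the product of the averages by at most the product of the oscillations of $f$ and $g$. This is $O(b)$ because $\alpha+\beta\ge1$. As $fg$ is Lipschitz, we obtain the first of the bounds
$$|FG-q|\le Cb,\qquad F\wedge G\ge cq,\qquad |\log(FG/q)|\le\frac{Cb\log n}{q}.\tag{6}$$
The second follows from $q\le FG+Cb\le C(F\wedge G)$. The third follows from $|\log v|\le C|v-1|\log n$ for $v\ge c/n$.

Let $Z=\widetilde f/F-1$ and $Z'=\widetilde g/G-1$. By (5) and $F\ge b=1/(nb)$, at every point,
$$\|Z\|_{(t)}\le C\sqrt{b/F}\le C.\tag{7}$$
Since $1+Z\ge b/(M+1)$, we have $|\log(1+Z)-Z|\le CZ^2\log n$. Hence
$$\|\log(1+Z)-Z\|_{(2r)}\le Cb\log n/q .\tag{8}$$
The analogous bounds hold for $Z'$.

### 5.2 Proof of Proposition 2.1

Take $T=K_h\star(\widetilde f\,\widetilde g)$, with a fixed kernel of order $N\ge s$ and $h=n^{-1/(2s+1)}$. Write $\widetilde f\,\widetilde g=FG(1+Z+Z'+ZZ')$. By (6), $|K_h\star(FG)-fg|\le C(h^s+b)$. The terms in $Z$ and $Z'$ are centered empirical means, to which (5) applies with $\mathfrak b,\mathfrak v\le C/h$. By (7) and independence, $\|FGZZ'\|_{(r)}\le Cb$. This gives the upper bound.

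The lower bound is the classical Assouad argument. We recall it at the end of Step 3 in section 6.1. □

### 5.3 Proof of Proposition 2.2

We measure the scale on which $\log q$ is smooth by
$$\varrho(x)=\max\big\{L>0:\ L^s\le q(x)\ \text{ and }\ |q^{(i)}(x)|L^i\le q(x)\text{ for }1\le i<s\big\}.$$
Note that $\varrho(x)<L$ implies $q(x)\le(M+1)L$. We use three lemmas, proved below.

**Lemma 5.1.** *If $R_0\ell\le\varrho(x)$, then $q\ge q(x)/2$ on $[x-\ell,x+\ell]$ and*
$$|K_\ell\star\log q(x)-\log q(x)|\le C\Gamma\big\{(4\ell/\varrho(x))^{N+1}+\ell^s/q(x)\big\}.$$

**Lemma 5.2.** *For $L\ge b$, $\ \|q\mathbf 1_{\varrho<L}\|_r\le CL^\mu\log n$.*

**Lemma 5.3.** *Let $j<J$ and $R_0\ell_j\le\varrho(x)$. If $|\Delta_j\log F(x)|>\lambda_j/2$, then*
$$q(x)\le C\big(a_j^{-1}+\Gamma^2\ell_j\log^4n\big).$$

Fix $x\in I$. Functions written without an argument are evaluated at $x$. Let $k=k(x)$ be the smallest $j<J$ such that $R\ell_j\le\varrho$, and let $k=J$ if there is none.

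We have $\widehat f\,\widehat g\le e^2\widetilde f\,\widetilde g$, so $\|\widehat f\,\widehat g\|_{(2r)}\le Cq$ by (6) and (7). The inequality $|u-v|\le(u+v)|\log(u/v)|$ and the Cauchy–Schwarz inequality give
$$\|\widehat f\,\widehat g-fg\|_{(r)}\le b+Cq\,\|\log(\widehat f\,\widehat g/q)\|_{(2r)}.\tag{9}$$

The map $\sigma_j(u)=u-[u]_{\lambda_j}$ is odd and $1$-Lipschitz. Telescoping in (1) yields
$$\log\widehat f=S_k\log\widetilde f-\sum_{j<k}[\Delta_j\log\widetilde f]_{\lambda_j}+\sum_{j=k}^{J-1}\sigma_j(\Delta_j\log\widetilde f),$$
and likewise for $\widehat g$. For $k\le j\le J$, set $\xi_j=S_jZ$ and $\xi_j'=S_jZ'$, and define $e_j,e_j'$ by
$$S_j\log\widetilde f=S_j\log F+\xi_j+e_j,\qquad S_j\log\widetilde g=\log q-S_j\log F+\xi'_j+e'_j .$$
Put $D_j=\Delta_j\log F$, $\zeta_j=\xi_{j+1}-\xi_j$ and $\zeta_j'=\xi'_{j+1}-\xi'_j$. Then $|\log(\widehat f\,\widehat g/q)|\le\mathbb T_1+\mathbb T_2+\mathbb T_3+\mathbb T_4$, where
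$$\mathbb T_1=2\sum_{j<k}\lambda_j,\qquad\mathbb T_2=2\sum_{j=k}^J(|e_j|+|e'_j|),\qquad\mathbb T_3=|\xi_k+\xi'_k|,$$
$$\mathbb T_4=\sum_{j=k}^{J-1}|\sigma_j(D_j+\zeta_j)-\sigma_j(D_j-\zeta_j')| .$$

**Study of $\mathbb T_1$.** If $j<k(x)$, then $\varrho(x)<R\ell_j$. Lemma 5.2 and $\mu>1$ give
$$\|q\mathbb T_1\|_r\le C\Gamma h^\alpha\sum_ja_j(R\ell_j)^\mu\log n\le C\Gamma h^\alpha(Rh)^\mu\log n .$$
If $fg\ge MRh$ on $I$, then $\varrho\ge Rh$ there, so $k=0$ and $\mathbb T_1=0$. The other three terms will be bounded uniformly in $x$.

**Study of $\mathbb T_2$.** We have $e_j=S_j(\log(1+Z)-Z)$ and
$$e_j'=S_j(\log(1+Z')-Z')+S_j\log(FG/q)+(S_j\log q-\log q).$$
By (6), (8), Lemma 5.1 and the Minkowski inequality,
$$q\big(\|e_j\|_{(2r)}+\|e'_j\|_{(2r)}\big)\le C\Gamma\big\{b\log n+\ell_j^s+(4/R)^N2^{k-j}\big\}.$$
As $J\le\log n$, we get $q\|\mathbb T_2\|_{(2r)}\le C\Gamma\{b\log^2n+h^s+(4/R)^N\}$.

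**Study of $\mathbb T_3$.** For $k\le j<J$, $\xi_j$ is the centered empirical mean of
$$\phi(y)=\frac1{bF(y)}\int_{\mathsf B(y)}K_{\ell_j}(x-z)\,dz .$$
This function vanishes outside the bins that meet $[x-\ell_j,x+\ell_j]$. Their total length is at most $4\ell_j$, and $F\ge cq(x)$ on them by (6) and Lemma 5.1. On these bins $|\phi|\le\Gamma/(\ell_jF)$, and each has probability at most $bF$. So (5) applies with $\mathfrak b=C\Gamma/(\ell_jq)$ and $\mathfrak v=C\Gamma^2/(\ell_jq)$. Using $n\ell_jq\ge1$, and (7) for $j=J$, we get
$$\|\xi_j\|_{(4r)}+\|\xi'_j\|_{(4r)}\le C\Gamma(n\ell_jq)^{-1/2},\qquad k\le j\le J.\tag{10}$$
If $k=0$, then $q/\ell_k\le C/h$. If $k\ge1$, then $\varrho<2R\ell_k$, so $q/\ell_k\le CR\le C/h$. In both cases $q\|\mathbb T_3\|_{(2r)}\le C\Gamma(nh)^{-1/2}$.

**Study of $\mathbb T_4$.** The numbers $D_j$ are deterministic. If $|D_j|>\lambda_j/2$, we bound the $j$-th term by $|\zeta_j|+|\zeta'_j|$. By (10) and Lemma 5.3, these indices contribute to $q\|\mathbb T_4\|_{(2r)}$ at most
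$$C\Gamma\sum_{j<J}\Big(\frac{(j+1)^{-3/2}}{\sqrt{nh}}+\frac{\Gamma\log^2n}{\sqrt n}\Big)\le C\Gamma^2\Big(\frac1{\sqrt{nh}}+\frac{\log^3n}{\sqrt n}\Big).$$
If $|D_j|\le\lambda_j/2$, then $|\sigma_j(D_j+z)|\le(|z|-\lambda_j/2)_+\le z^2/\lambda_j$ for all $z$. By (10), these indices contribute at most
$$C\Gamma^2\sum_{j<J}\frac1{n\ell_j\lambda_j}\le C\Gamma^2\Big(\frac1{nh^{1+\alpha}}+\frac{\log^2n}{\sqrt n}\Big).$$
Here $(nh^{1+\alpha})^{-1}\le(nh)^{-1/2}$, because $nh^{2\alpha+1}\ge1$.

We insert the four bounds in (9) and take the $\mathbb L^r(I)$ norm to obtain (2). □

#### 5.3.1 Proof of Lemma 5.1

Let $P$ be the Taylor polynomial of $q(x+\cdot)/q(x)$ of degree $\lceil s\rceil-1$. For complex $|z|\le\varrho/4$, we have $|P(z)-1|\le e^{1/4}-1<0.3$. So $\log P$ is analytic and bounded by $1$ on this disc. By the Cauchy estimates, it differs on $[-\ell,\ell]$ from its Taylor polynomial of degree $N$ by at most $2(4\ell/\varrho)^{N+1}$. That polynomial vanishes at $0$, so its convolution with $K_\ell$ vanishes at $0$ by [A3].

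Moreover, for $|y|\le\ell$,
$$|q(x+y)/q(x)-P(y)|\le M\ell^s/q(x)\le MR_0^{-s}\le1/5 .$$
Both $q(x+y)/q(x)$ and $P(y)$ are therefore at least $1/2$, and their logarithms differ by at most $2M\ell^s/q(x)$. We conclude with $\int|K|\le2\Gamma$. □

#### 5.3.2 Proof of Lemma 5.2

We may assume $L\le1$. If $\varrho(x)<L$, then $q<L^s$, or $q<|q^{(i)}|L^i$ for some $1\le i<s$. When $i\ge3$, this gives $q\le ML^3$. When $i=1$, we use $q(x\pm2L)\ge0$ and the Taylor formula:
$$0\le q-2L|q'|+2L^2|q''|+CL^{s\wedge3}\le-q+2L^2|q''|+CL^{s\wedge3},$$
where the term in $q''$ is absent if $s\le2$. Since $\mu\le s\wedge3$, in all cases either $q\le CL^\mu$, or $s>2$ and $q\le4L^2|q''|$.

Only the second alternative needs work. Put $\nu=\mu-2\in(0,1/r]$, so that $q''$ is $\nu$-Hölder. Points with $|q''|\le L^\nu$ again satisfy $q\le4L^\mu$. The remaining points lie in the sets
$$E_w=\{x\in I:\ w<|q''|\le2w,\ q\le8L^2w\},\qquad w=2^iL^\nu\le M,\quad i\ge0,$$
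of which there are at most $C\log n$.

Cut $I$ into at most $Cw^{-1/\nu}$ intervals on which $q''$ oscillates by at most $w/2$. On an interval that meets $E_w$, we have $|q''|\ge w/2$ throughout. Suppose that it contains three points of $E_w$ with gaps at least $d$. The second divided difference of $q$ at these points has modulus at least $w/4$ and at most $8L^2w/d^2$, so $d<6L$. Thus $E_w$ has measure at most $12L$ in each interval, and
$$\int_{E_w}q^r\le CL^{2r+1}w^{r-1/\nu}\le CL^{\mu r},$$
because $r\le1/\nu$ and $w\ge L^\nu$. Summing over $w$ ends the proof. □

#### 5.3.3 Proof of Lemma 5.3

Assume that $q(x)\ge C_1(a_j^{-1}+\Gamma^2\ell_j\log^4n)$. We prove that $|D_j|\le\lambda_j/2$ if the constant $C_1$ is large enough. We treat the two possible values of $\lambda_j$ in turn.

**Case $\lambda_j=1/\log^2n$.** Let $y,z\in[x-\ell_j,x+\ell_j]$. By (6), both $F(y)G(y)$ and $F(z)G(z)$ lie within $C\ell_j$ of $q=q(x)$. Since $\alpha+\beta\ge1$ and $\ell_j\ge b$, we also have $|F(y)-F(z)|\,|G(y)-G(z)|\le C\ell_j$. With $v=F(y)/F(z)$, it follows that
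$$(v+1/v)(q-C\ell_j)\le F(y)G(z)+F(z)G(y)\le2q+C\ell_j .$$
Hence $\log^2v\le v+1/v-2\le C\ell_j/q$. As $\Delta_j$ annihilates constants,
$$|D_j|\le C\Gamma\sqrt{\ell_j/q}\le CC_1^{-1/2}\lambda_j .$$

**Case $\lambda_j=\Gamma h^\alpha a_j$.** Let $w=f+b\ge cq$. We have $|F-w|\le Mb^{\alpha\wedge1}\le Mh^\alpha$, since $h\ge n^{-1/(2\alpha+1)}$ and $\alpha\ge1/2$. By (6) and Lemma 5.1,
$$|\Delta_j(\log F-\log w)(x)|\le C\Gamma h^\alpha/q\le C\lambda_j/C_1 .$$

Put $\tau=w(x)^{1/(\alpha\wedge2)}$ and $v(y)=w(x+\tau y)/w(x)$. The $\alpha$-Hölder norm of $v$ on $[-1,1]$ is bounded by a constant. Indeed, the scaling bounds the top Hölder constant and the derivatives of order at least two. If $\alpha>1$, the inequalities $0\le v(\pm1)\le1\pm v'(0)+C$ bound $v'(0)$.

As $v(0)=1$, the function $\log v$ has bounded $\alpha$-Hölder norm on a fixed neighbourhood of $0$. Furthermore,
$$(\ell_j/\tau)^\alpha=\ell_j^\alpha\,w(x)^{-\max(1,\alpha/2)}\le Ch^\alpha a_j/C_1\le C/C_1 .$$
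Here we used $w(x)\ge cC_1/a_j$ and, for $\alpha>2$, the boundedness of $4^{-j}a_j$. For $C_1$ large, $[-\ell_j/\tau,\ell_j/\tau]$ thus lies in that neighbourhood. Since $N\ge\alpha$,
$$|\Delta_j\log w(x)|\le C\Gamma(\ell_j/\tau)^\alpha\le C\lambda_j/C_1 .\qquad\square$$

### 5.4 Proof of Theorem 2.1

We use $K=\sum_{i=0}^NP_i(0)P_i\mathbf 1_{[-1,1]}$, where the $P_i$ are the orthonormal Legendre polynomials (Tsybakov (2009), Proposition 1.3). It has the moments required in [A3]. Since $|P_i|^2\le i+1/2$ on $[-1,1]$, we have $\Gamma\le(N+1)^2$. The three claims follow from Proposition 2.2 with the following choices.

1. If $s<\gamma$, then $\alpha+\mu>s$. Pick $\varepsilon\in(0,1)$ such that $\alpha+(1-\varepsilon)\mu>s$. Take $h=n^{-1/(2s+1)}$, $R=h^{-\varepsilon}$ and $N=\lceil s/\varepsilon\rceil$.
2. If $s\ge\gamma$, then $\alpha+\mu=\gamma$. Take $h=n^{-1/(2\gamma+1)}$, $R=R_0$ and $N=\lceil\log n\rceil$, so that $(4/R)^N\le1/n$.
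3. Take $h=n^{-1/(2s+1)}$, $R=\min(1,a/M)/h$ and $N=\lceil s\rceil$. □

## 6 Proofs of section 3

### 6.1 Proof of Theorem 3.1

We need a bump of unit width which can be built from $\Lambda$ quadratic factors, each of width about $\Lambda$. It is a rational analogue of the Fejér kernel.

**Lemma 6.1.** *For each integer $\Lambda\ge1$, there is a smooth function $\psi\ge0$ with the following properties.*

1. *$\psi\ge1/16$ on $[0,1]$, and $|\psi^{(i)}(y)|\le C_i/(1+y^2)$ for all $i\ge0$ and $y\in\mathbb R$, with $C_i$ independent of $\Lambda$.*
2. *If $0<\tau\le1$ and $0\le t\le\tau\,22^{-\Lambda}/2$, there are real numbers $z_j$ with $|z_j-(\Lambda+j)^2|\le\tau$ such that*
$$1+t\psi(y)=\prod_{j=1}^\Lambda\frac{y^2+z_j}{y^2+(\Lambda+j)^2}.$$

We take $\Lambda=\Lambda(h)$, and assume throughout that $h$ is small enough.

**Step 1. Densities.** Fix smooth densities $\omega_+$ and $\omega_-$ supported in $[2,3]$ and $[-2,-1]$. For a function $u$ with $0<u\le20$ on $[-1,2]$, set
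$$f[u]=c_0\varphi u+\Big(1-c_0\int\varphi u\Big)\omega_+,\qquad g[u]=c_0\varphi u+\Big(1-c_0\int\varphi u\Big)\omega_- .$$
These are densities, the weight of $\omega_\pm$ is at least $1/2$, and $f[u]g[w]=p_0uw$.

We call $(u,w)$ *admissible* if $(f[u],g[w])\in\mathcal F_s$. For every pair used below, the Hölder norms of $u$, $w$ and $uw$ on $[-1,2]$, of respective orders $\alpha$, $\beta$ and $s$, are bounded in terms of $\alpha,\beta,s$ only. We choose $M_0$ so that all these pairs are admissible. To bound the norms we use the interpolation inequality
$$\|v^{(i)}\|_\infty\le Ch^{a-i}\ \text{ for }0\le i\le\lceil a\rceil\quad\Longrightarrow\quad|v|_a\le C'.\tag{11}$$

**Step 2. Eliminating $B$.** For real $y,z$, let $\delta(y,z)=\min(1,|\log|y/z||)$ if $yz\ne0$, and $\delta(y,z)=1$ otherwise. This function satisfies the triangle inequality, and $\delta(y,z)\le2|y-z|/z$ for $z>0$.

Let $A$ and $A'$ be the first factor of $T$ computed on independent $n$-samples from $f[u]$ and $f[u']$. For $x\in I$, define
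$$d(u,u')(x)=\mathbb E\,\delta\big(A(x)/u(x),\,A'(x)/u'(x)\big).$$
Then $d$ satisfies the triangle inequality too. The quantity $d(u,u)$ need not vanish: it measures the relative fluctuation of $A$.

Let $B$ be computed on a third independent sample, drawn from $g[w]$. On $I$,
$$\delta(A/u,A'/u')\le\delta(AB,c_0^2uw)+\delta(A'B,c_0^2u'w),$$
including when $A$, $A'$ or $B$ vanishes. Let $\varepsilon_{u,w}(x)=\mathbb E|T(x)-c_0^2u(x)w(x)|$ under $(f[u],g[w])$. We obtain
$$d(u,u')\le C\Big(\frac{\varepsilon_{u,w}}{uw}+\frac{\varepsilon_{u',w}}{u'w}\Big).\tag{12}$$
If $(u,w)$ is admissible, the Jensen inequality gives $\|\varepsilon_{u,w}\|_r\le\mathcal R_s(T)$. If also $uw=1$, then $\|\varepsilon_{u,w}\|_r\le\mathcal V(T)$.

**Step 3. A stable factor cannot follow bumps of width $h$.** Let $a\in\{\alpha,s\}$ and $\eta=h^a$. Let $D=\lfloor1/h\rfloor$, and for $1\le k\le D$ set $x_k=(k-1)h$ and $I_k=[x_k,x_k+h]$. With a large constant $C_2$, put $m=\lceil C_2\eta\sqrt{nh}\rceil$. For $\theta\in\{0,\dots,2m-1\}^D$, define
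$$u_\theta(x)=\prod_{k=1}^D\Big(1+\frac{\eta\theta_k}m\,\psi\Big(\frac{x-x_k}h\Big)\Big).$$

By Lemma 6.1, the $i$-th derivative of $\log u_\theta$ is $O(\eta h^{-i})$ for each $i\ge0$. The same then holds for $u_\theta^{\pm1}-1$. Hence $1\le u_\theta\le2$, and $|u_\theta^{\pm1}|_a\le C$ by (11). So $(u_\theta,1/u_\theta)$ is admissible, and (12) gives
$$\|d(u_\theta,u_\theta)\|_r\le C\mathcal V(T).\tag{13}$$

Suppose that $\theta$ and $\theta'$ differ by one unit in one coordinate. The $\chi^2$ divergence between $f[u_\theta]$ and $f[u_{\theta'}]$ is at most $Ch\eta^2/m^2\le C/(C_2^2n)$. For $C_2$ large, the laws $P,P'$ of the two $n$-samples are therefore at total variation distance at most $1/2$.

The probability $Q$ proportional to $P\wedge P'$ then satisfies $Q\le2P$ and $Q\le2P'$. We apply the triangle inequality through an independent sample with law $Q$. For independent $A_\theta,A_{\theta'}$ computed under $P,P'$, this yields
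$$\mathbb E\,\delta(A_\theta,A_{\theta'})\le2d(u_\theta,u_\theta)+2d(u_{\theta'},u_{\theta'}).\tag{14}$$

Let $\theta^k$ be obtained from $\theta$ by adding $m$ modulo $2m$ to the $k$-th coordinate. Let $\theta(k,i)$ be obtained by setting this coordinate to $i$. On $I_k$, Lemma 6.1 gives $\delta(u_\theta,u_{\theta^k})\ge c\eta$. Applying (14) along the $m$ steps from $\theta$ to $\theta^k$, we get on $I_k$
$$c\eta\le d(u_\theta,u_{\theta^k})+\mathbb E\,\delta(A_\theta,A_{\theta^k})\le d(u_\theta,u_{\theta^k})+4\sum_{i=0}^{2m-1}d(u_{\theta(k,i)},u_{\theta(k,i)}).$$
Write $\mathrm{Av}_\theta$ for the uniform average, and set
$$\mathcal D=\Big(\mathrm{Av}_\theta\sum_{k=1}^D\int_{I_k}d(u_\theta,u_{\theta^k})^r\Big)^{1/r}.$$
We take the same norm in the previous inequality. By the Jensen inequality, (13) and $Dh\ge1/2$,
$$c\eta\le\mathcal D+Cm\mathcal V(T)\le\mathcal D+C\mathcal V(T)+C\eta\sqrt{nh}\,\mathcal V(T).$$
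If the constant in the assumption on $\mathcal V(T)$ is small enough, the last term can be absorbed in the left side. Thus
$$c\,h^a\le\mathcal D+C\mathcal V(T).\tag{15}$$

This construction also gives the lower bound of Proposition 2.1. Take $a=s$ and $h=c'n^{-1/(2s+1)}$, with $c'$ so small that $m=1$. The pairs $(u_\theta,1)$ are admissible. For *any* estimator, the total variation bound gives $\varepsilon_{u_\theta,1}+\varepsilon_{u_{\theta^k},1}\ge c\eta$ on $I_k$. Integrating, summing over $k$ and averaging over $\theta$ gives $\mathcal R_s\ge ch^s$.

**Step 4. Two direct bounds on $\mathcal D$.** Each map $\theta\mapsto\theta^k$ preserves the uniform distribution. For $a=s$, (12) with $w=1$ therefore gives $\mathcal D\le C\mathcal R_s(T)$. Then (15) yields $\mathcal R_s(T)\ge ch^s$.

For $a=\alpha$, we use $\delta(A/u,A'/u')\le\delta(A,c_0u)+\delta(A',c_0u')$. It gives $\mathcal D\le C\sup_{\mathcal F_s}(\mathbb E\|A-f\|_r^r)^{1/r}$, and (15) yields (4).

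**Step 5. A chain through near-zeros.** Let $a=\alpha$. Fix $\theta$ and $k$, and write $u=u_\theta$, $u'=u_{\theta^k}$ and $y=(x-x_k)/h$. Put $\kappa=22^{-\Lambda}$ and $\tau=4\eta/\kappa$. For small $h$, since $\alpha\ge1/2$,
$$\kappa\ge h^{1/4}\ge5\Lambda^2h^2,\qquad\tau\le4h^{1/4}\le1 .$$
Apply the second part of Lemma 6.1 to the $k$-th factors of $u$ and $u'$, whose coefficients are at most $2\eta=\tau\kappa/2$. We obtain $z_j,z'_j\in[\Lambda^2,5\Lambda^2]$ with $|z_j-z'_j|\le2\tau$ such that $u'=u\Pi_\Lambda$, where
$$\Pi_j=\prod_{i\le j}\frac{Q'_i}{Q_i},\qquad Q_i=(x-x_k)^2+h^2z_i,\qquad Q'_i=(x-x_k)^2+h^2z'_i .$$

The intermediate functions $u\Pi_j$ may have large $\alpha$-Hölder norms. We damp them by $W=(x-x_k)^2+\kappa$ and set $v_j=Wu\Pi_j$ for $0\le j\le\Lambda$.

Let us check that the $v_j$ have bounded norms. From
$$\log\Pi_j=\sum_{i\le j}\int_{z_i}^{z'_i}\frac{dz}{y^2+z},$$
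the function $\log\Pi_j$ and its $y$-derivatives of any fixed order are $O(\Lambda\tau/(y^2+\Lambda^2))$. The same holds for $\Pi_j-1$, and $1/2\le\Pi_j\le2$ for small $h$. The function $W=h^2y^2+\kappa$ and its $y$-derivatives are bounded by $\kappa(y^2+\Lambda^2)/\Lambda^2$. So $W(\Pi_j-1)$ and its $y$-derivatives are $O(\kappa\tau)=O(h^\alpha)$. By (11), $v_j=u\{W+W(\Pi_j-1)\}$ has bounded $\alpha$-Hölder norm on $[-1,2]$. Also $0<v_j\le20$ there.

We now apply (12) to each link of the chain $u,v_0,v_1,\dots,v_\Lambda,u'$, with the following choices of $w$.

| Link | $w$ | The two products |
|---|---|---|
| $u,\ v_0$ | $1/u$ | $1$ and $W$ |
| $v_{j-1},\ v_j$ | $Q_j/v_{j-1}$ | $Q_j$ and $Q_j'$ |
| $v_\Lambda,\ u'$ | $1/u'$ | $W$ and $1$ |

All these products are polynomials of degree at most two with bounded coefficients. As $Q_j\le W$, we have $Q_j/v_{j-1}\le2$, which is all that is required of $w$ when $\beta=0$. When $\beta>0$, we have $\Lambda=1$ and $\kappa=1/22$, so $Q_1/(Wu)$ has bounded $\alpha$-Hölder norm. Every pair is therefore admissible.

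Since $Q_j,Q'_j\ge\Lambda^2h^2$ and $W\ge\kappa$, the triangle inequality and (12) give
$$\|d(u,u')\|_r\le C\mathcal R_s(T)\Big(\frac1\kappa+\frac\Lambda{\Lambda^2h^2}\Big)\le\frac{C\mathcal R_s(T)}{\Lambda h^2}.$$
There are at most $1/h$ values of $k$, so $\mathcal D\le C\mathcal R_s(T)/(\Lambda h^{2+1/r})$. With (15) and $\mathcal V(T)\le\mathcal R_s(T)$, we get $\mathcal R_s(T)\ge c\Lambda h^\gamma$. Together with Step 4, this proves (3). □

#### 6.1.1 Proof of Lemma 6.1

Put $y_j=\Lambda+j$ and
$$\Theta(y)=\sum_{j=1}^\Lambda\arctan(y/y_j),\qquad\psi(y)=\Big(\frac{\sin\Theta(y)}y\Big)^2 .$$
For $i\ge1$, $|\Theta^{(i)}|\le C_i\Lambda^{1-i}$. So each derivative of $S=\sin\Theta$ is bounded uniformly in $\Lambda$. We use $S(y)/y=\int_0^1S'(ty)dt$ for $|y|\le1$ and the Leibniz formula for $|y|\ge1$. This shows that $S(y)/y$ and its derivatives are $O(1/(1+|y|))$, which gives the bounds on $\psi^{(i)}$. On $[0,1]$ we have $\pi y/8\le\Theta(y)\le y$, hence $\sin\Theta(y)\ge y/4$. The first claim follows.

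Next, with $\mathrm i^2=-1$,
$$\psi=\frac{2-\mathcal B-1/\mathcal B}{4y^2},\qquad\mathcal B(y)=e^{2\mathrm i\Theta(y)}=\prod_{j=1}^\Lambda\frac{y_j+\mathrm iy}{y_j-\mathrm iy}.$$
Thus $\psi$ is an even rational function which vanishes at infinity, and its only poles are simple ones at $\pm\mathrm iy_j$. Computing the residues gives
$$\psi(y)=\sum_{j=1}^\Lambda\frac{b_j}{y^2+y_j^2},\qquad b_j=\prod_{l\ne j}\frac{y_l+y_j}{y_l-y_j}\ne0,$$
and
$$\sum_j|b_j|\le\sum_j\frac{(4\Lambda)^{\Lambda-1}}{(j-1)!\,(\Lambda-j)!}=\frac{(8\Lambda)^{\Lambda-1}}{(\Lambda-1)!}\le(8e)^\Lambda\le22^\Lambda .$$

The second claim is trivial for $t=0$. For $t>0$, let $H(z)=1+t\sum_lb_l/(z+y_l^2)$. At $z=-y_j^2\pm\tau$, every denominator has modulus at least $\tau$, so $H(z)\ge1/2$. On one side of the pole $-y_j^2$, $H$ tends to $-\infty$. Hence $H$ has a real zero $-z_j$ within $\tau$ of $-y_j^2$. These $\Lambda$ zeros are distinct, and the numerator of $H$ is monic of degree $\Lambda$. The factorization follows. □

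### 6.2 Proof of Corollaries 3.1 and 3.2

Since $\mathcal V(T)\le\mathcal R_s(T)$, inequality (3) implies, for every $h\le h_0$,
$$\mathcal P_n(s)\ge c\min\{(nh)^{-1/2},\ \Lambda(h)h^\gamma\}.$$
We take $h=(n\log^2n)^{-1/(2\gamma+1)}$ if $\beta=0$, and $h=n^{-1/(2\gamma+1)}$ otherwise. This gives the lower bound for $s\ge\gamma$. The rest of Corollary 3.1 follows from Proposition 2.1 and Theorem 2.1.

For the first point of Corollary 3.2, take $h=C'n^{-1/(2\alpha+1)}$, with $C'$ so large that the risk of $A$ is at most half of the right side of (4). Then either $\mathcal V(T)>c(nh)^{-1/2}$ or $\mathcal V(T)\ge ch^\alpha/2$. Both bounds have order $n^{-\alpha/(2\alpha+1)}$.

For the second point, take $h=c'n^{-1/(2s'+1)}$, with $c'$ so small that $\mathcal V(T)\le\mathcal R_{s'}(T)\le c(nh)^{-1/2}$. Then (3) gives $\mathcal R_s(T)\ge ch^s$. □
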